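# Sinkhorn Exponential Smoothing Can Forget Polynomially: Sharp Wasserstein Rates for a Constant Signal on a Cube

Claude

*Autonomous unpublished manuscript*

## Abstract

[Sep26] embeds Wasserstein exponential smoothing in a family of proximal smoothers and proposes the debiased Sinkhorn divergence as a bridge between transport ("morph") and mixture ("mix") updates. Fed a constant observation $\nu$, both of these updates converge in $\mathcal W_1$ at the rate $(1-\theta)^t$. We show that this guarantee fails for the Sinkhorn smoother at every regularization level, and we find the rate that replaces it. The setting is the exact update with quadratic cost on $[-1,1]^d$. First, from every initial state the error decays like $(1-\theta)^t$ in a kernel norm and is $O(\log t/t)$ in $\mathcal W_1$. Second, for every $\nu$ with a bounded density, the order $\log t/t$ is attained on a nonempty open set of initial states. This set contains all sufficiently small contaminations of $\nu$ by an outlier at almost any given location. Third, for these initial states in dimension one, the state at time $t$ consists of $N_t\sim t\log\frac1{1-\theta}/\log t$ atoms. If moreover the density is continuous and positive on $[-1,1]$, the atoms follow the arcsine law and we obtain the exact asymptotic constant of the $\mathcal W_p$ error for every $1\le p<\infty$. That constant depends on neither the regularization nor the size of the initial error.

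**Keywords:** exponential smoothing; Sinkhorn divergence; Sinkhorn barycenter; proximal iteration; lower bound; entire functions; arcsine law.

## 1 Introduction

Exponential smoothing is named for the way it forgets. If the recursion $x_t=(1-\theta)x_{t-1}+\theta y_t$ receives a constant signal, its error shrinks by the factor $1-\theta$ at each step. A bad start or an isolated outlier therefore leaves a trace that fades geometrically.

[Mat+26] carried the recursion to probability measures by moving along Wasserstein geodesics. [Sep26] wrote the update as
$$\mu_t=\arg\min_\rho\ (1-\theta)D(\rho\|\mu_{t-1})+\theta D(\rho\|\nu_t)$$
for a general divergence $D$. The choice $D=\mathcal W_2^2$ *morphs* one measure into the other, and a squared maximum mean discrepancy (MMD) *mixes* them. When $\nu_t\equiv\nu$, each step of the first multiplies $\mathcal W_2(\mu_t,\nu)$ by $1-\theta$, and each step of the second does the same to $\mathcal W_1(\mu_t,\nu)$. Section 7.1 of [Sep26] offers the Sinkhorn divergence [GPC18; Fey+19] as a scalable choice between the two. The curved theory of that paper rests on geometric forgetting, so extending it to this choice would require the Sinkhorn smoother to forget geometrically too.

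Existing work does not decide whether it does. Sinkhorn barycenters of univariate Gaussians are Gaussian [JCG20], but [Chi23] notes how little is known about their stability or regularity in general. [Lav+24] compute the Hessian of the divergence and compare the induced path metric with a Hilbert norm. [LLS26] observe numerically that barycenters of non-Gaussian measures often develop spikes. Related dynamics have been studied for potential energies in the Sinkhorn geometry [HL25] and for the Wasserstein gradient flow of the divergence between Gaussians [HL26]. We know of no earlier Wasserstein rate for the Sinkhorn smoother.

**Contributions.** We work on $[-1,1]^d$ with quadratic cost, any regularization $\varepsilon>0$, any $\theta\in(0,1)$, and a constant observation $\nu$.

1. **Geometric forgetting in a kernel norm (Section 3).** Near $\nu$ the Sinkhorn update agrees to first order with the mixture, in an MMD determined by $\nu$. From every initial state other than $\nu$, the error in this norm is asymptotic to a positive multiple of $(1-\theta)^t$. It follows that $\mathcal W_1(\mu_t,\nu)=O(\log t/t)$.

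2. **A matching lower bound in every dimension (Section 4).** For each $\nu$ with a bounded density we identify an open set of *slow* initial states, from which $\mathcal W_1(\mu_t,\nu)$ has order exactly $\log t/t$. Typical small perturbations of $\nu$ are slow. Hence the bounded-geometry hypothesis of [Sep26], with the metric $\mathcal W_2$, fails for the Sinkhorn update on every neighbourhood of such a $\nu$.

3. **Exact asymptotics on an interval (Section 5).** For slow states in dimension one we count the atoms of $\mu_t$ to leading order. For continuous positive densities we also find their limiting distribution and the exact error. For example, if $\nu$ is uniform on $[-1,1]$, every slow state has
$$\mathcal W_2(\mu_t,\nu)\sim\frac{\pi}{3\sqrt2\,\log\frac1{1-\theta}}\cdot\frac{\log t}{t}.$$

Several ideas come from elsewhere. Deducing discreteness from an analytic optimality condition goes back to [Smi71], and counting atoms by counting complex zeros appears in [Dyt+20; PW20]. The passage from moments to $\mathcal W_1$ is as in [KV17]. The argument for the arcsine law adapts the Chebyshev–Markov–Stieltjes method for quadrature rules [Sze75]. The steps particular to this paper are the linearization of the constrained update and a residue computation that bounds its nonlinearity from below.

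## 2 Background

### 2.1 Sinkhorn smoothing

Let $\mathcal X=[-1,1]^d$, and let $\mathcal P$ be the set of probability measures on $\mathcal X$ with the weak topology. Fix $\varepsilon>0$ and $\theta\in(0,1)$. Define
$$\mathrm{OT}_\varepsilon(\alpha,\beta)=\min_{\pi\in\Pi(\alpha,\beta)}\int|x-y|^2d\pi+\varepsilon\,\mathrm{KL}(\pi\|\alpha\otimes\beta),$$
$$S_\varepsilon(\alpha,\beta)=\mathrm{OT}_\varepsilon(\alpha,\beta)-\tfrac12\mathrm{OT}_\varepsilon(\alpha,\alpha)-\tfrac12\mathrm{OT}_\varepsilon(\beta,\beta).$$
By [Fey+19], $S_\varepsilon$ is symmetric, continuous, positive off the diagonal, and strictly convex in each argument. Therefore
$$\mathrm{bary}^\varepsilon_\theta(\alpha_1,\alpha_2)=\arg\min_{\rho\in\mathcal P}\ (1-\theta)S_\varepsilon(\rho,\alpha_1)+\theta S_\varepsilon(\rho,\alpha_2)$$
exists, is unique, and depends continuously on $(\alpha_1,\alpha_2)$. We study the *step response*
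$$\mu_t=\mathrm{bary}^\varepsilon_\theta(\mu_{t-1},\nu),\qquad t\ge1.\tag{1}$$
The filter started at $\nu$ stays there, so the distance from $\mu_t$ to $\nu$ measures the memory of $\mu_0$.

### 2.2 The Schrödinger system

Put $\tau=2/\varepsilon$. For a finite signed or complex measure $\sigma$ on $\mathcal X$, let
$$\hat\sigma(z)=\int e^{\tau z\cdot y}\,\sigma(dy),\qquad z\in\mathbb C^d.$$
The standard duality theory [Fey+19; Lav+24, Section 2] reads as follows in this notation. For $\alpha,\beta\in\mathcal P$ there are positive measures $a,b$, unique up to $(a,b)\mapsto(ca,b/c)$, with
$$\alpha=\hat b\,a,\qquad\beta=\hat a\,b.\tag{2}$$
The dual potentials are $|x|^2-\varepsilon\log\hat b$ and $|y|^2-\varepsilon\log\hat a$. When $\alpha=\beta$, exactly one solution has $a=b$, and we call it $m_\alpha$. Set
$$u=\log(\hat m_\alpha/\hat b),\qquad v=\log(\hat m_\beta/\hat a),\qquad\text{so that}\quad a=e^um_\alpha,\quad b=e^vm_\beta.\tag{3}$$
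Then $\varepsilon u$ is the first variation of $S_\varepsilon(\cdot,\beta)$ at $\alpha$.

Since $\int\hat m_\alpha\,dm_\alpha=1$, the mass of $m_\alpha$ lies in $[e^{-\tau d/2},e^{\tau d/2}]$. Thus $\hat m_\alpha$ is bounded above and below on $\mathcal X$, uniformly in $\alpha$.

The Markov operator $K_\beta g=\widehat{gm_\beta}/\hat m_\beta$ preserves $\beta$. Its transition laws satisfy $K_\beta(x,\cdot)\ge e^{-2\tau d}K_\beta(0,\cdot)$ on $\mathcal X$. It therefore contracts oscillations by the factor $\kappa=1-e^{-2\tau d}$.

### 2.3 Two Hilbert norms

For a real signed measure $\sigma$, define
$$\|\sigma\|^2=\int\hat\sigma\,d\sigma,\qquad\|\sigma\|_\beta=\|\sigma/\hat m_\beta\|.$$
The second norm is the MMD whose kernel $e^{\tau x\cdot y}/(\hat m_\beta(x)\hat m_\beta(y))$ is the density of the entropic self-coupling of $\beta$. Throughout, $\ell=\hat m_\nu$, and function norms are taken on $\mathcal X$. Until Section 4, constants depend only on $d,\varepsilon,\theta$.

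**Lemma 1 (Comparison).** *Let $\alpha,\beta\in\mathcal P$ and $\delta=\|m_\alpha-m_\beta\|$. Then:*

1. *the pair $(a,b)$ can be normalized so that $\|u\|_\infty+\|v\|_\infty\le C\delta$;*
2. *$\delta\le\|\alpha-\beta\|_\beta\le C\delta$;*
3. *$\frac\varepsilon2\delta^2\le S_\varepsilon(\alpha,\beta)\le C\delta^2$.*

The lower bound in part 3 comes from [Fey+19], and [Lav+24] prove the analogous equivalence for their path metric. Appendix A.3 gives a proof of the form we need.

## 3 Geometric forgetting in a kernel norm

Write
$$n(\delta)=\frac{\log(1/\delta)}{\log\log(1/\delta)}\quad\text{for }0<\delta\le e^{-e},$$
with $n(\delta)=e$ for larger $\delta$ and $n(0)=\infty$. The corresponding scale in time is
$$n_t=\frac{t\log\frac1{1-\theta}}{\log t}\sim n\big((1-\theta)^t\big).$$

**Theorem 1 (The update is asymptotically a mixture).** *If $\nu,\alpha_1,\alpha_2\in\mathcal P$ and $\|\alpha_i-\nu\|_\nu\le\delta$ for $i=1,2$, then*
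$$\big\|\mathrm{bary}^\varepsilon_\theta(\alpha_1,\alpha_2)-(1-\theta)\alpha_1-\theta\alpha_2\big\|_\nu\le C\,\delta\,n(\delta)^{-2}.$$

The proof (Appendix A.4) uses the variational inequality for the minimizer, because the positivity constraint may be active. The gain over $O(\delta)$ is only logarithmic. It is nevertheless summable along a geometric sequence, which gives the next result.

**Theorem 2 (Step response from any initial state).** *Let $\nu,\mu_0\in\mathcal P$, let $\mu_t$ follow (1), and put $\sigma_t=(1-\theta)^{-t}(\mu_t-\nu)$.*

1. *We have $\|\sigma_t\|_\nu\le C$, and $\sigma_t$ converges, uniformly in $\mu_0$, to an element $\sigma_\infty$ of the completion under $\|\cdot\|_\nu$.*
2. *The limit is nonzero unless $\mu_0=\nu$. As $\mu_0\to\nu$, it satisfies $\sigma_\infty=\mu_0-\nu+o(\|\mu_0-\nu\|_\nu)$.*
3. *For $t\ge2$, $\ \mathcal W_1(\mu_t,\nu)\le C\log t/t$.*

The proof is in Appendix A.5. By Lemma 1, $S_\varepsilon(\mu_t,\nu)$ has exact order $(1-\theta)^{2t}$ whenever $\mu_0\neq\nu$. Measured by its own loss, the smoother behaves like the Hilbert-linear smoothers of [Sep26]. We now show that the much weaker conclusion in part 3 cannot be improved.

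## 4 A matching lower bound

Assume from now on that $\nu$ has a bounded density $f$. Its support may be a proper subset of $\mathcal X$.

### 4.1 Slow initial states

Let $\mathbf e$ be the first coordinate vector. The entire function $\zeta\mapsto\ell(\zeta\mathbf e)$ has exponential type and is strictly log-convex on $\mathbb R$. By Hadamard's factorization theorem it has a zero. Fix one, $\zeta_*$, and put
$$k(y)=\frac{e^{\tau\zeta_*y_1}}{\ell(y)},\qquad\psi=\sum_{j\ge0}K_\nu^{2j}k.$$
The series converges uniformly on $\mathcal X$, because $\int k\,d\nu=\ell(\zeta_*\mathbf e)=0$ and $K_\nu$ contracts oscillations. Moreover,
$$\psi-K_\nu^2\psi=k,\qquad\int\psi\,d\nu=0.\tag{4}$$
By (4), $\psi$ is a complex-valued real-analytic function that is not identically zero. Its zero set is therefore Lebesgue-null, and finite when $d=1$.

**Definition 1 (Slow state).** For $\mu_t$ following (1), let
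$$A(\mu_0)=\lim_{t\to\infty}(1-\theta)^{-t}\int\psi\,d\mu_t .$$
The state $\mu_0$ is *slow* if $A(\mu_0)\ne0$.

**Proposition 1 (Typical small perturbations are slow).** *The limit $A$ exists, and the slow states form an open subset of $\mathcal P$. They include the following.*

1. (Contamination) *If $\alpha\in\mathcal P$ and $\int\psi\,d\alpha\ne0$, then $(1-\eta)\nu+\eta\alpha$ is slow for all small $\eta>0$. This covers $\alpha=\delta_x$ for almost every $x$.*
2. (Sampling) *The empirical measure of $j$ independent draws from $\nu$ is slow with probability tending to one as $j\to\infty$.*
3. (One outlier, any start) *If $\psi(x)\ne0$, there is $\eta_0>0$ with the following property. Let $0<\eta\le\eta_0$ and $(1-\theta)^{s-1}\le\eta^2$. Start the filter anywhere, feed it $\nu$ before time $s$, and feed it $(1-\eta)\nu+\eta\delta_x$ at time $s$. Its state at time $s$ is then slow.*

The proof is in Appendix B.1.

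### 4.2 The rate

**Theorem 3 (Polynomial forgetting).** *Let $\nu$ have a bounded density $f$, and let $\mu_0$ be slow. Then*
$$\liminf_{t\to\infty}\ n_t\,\mathcal W_1(\mu_t,\nu)\ge\frac{c_d}{\|f\|_\infty},$$
*where $c_d>0$ depends only on $d$. Hence $\mathcal W_1(\mu_t,\nu)\asymp\log t/t$ as $t\to\infty$.*

*Proof idea.* The optimality condition says that one Laplace transform lies above the geometric mean $L_1^{1-\theta}L_2^\theta$ of two others and touches it on the support of $\mu_t$. Both $L_i$ are within $O(\delta)$ of $\ell$, where $\delta=(1-\theta)^t$. The geometric mean differs from the arithmetic mean by a multiple of $(L_1-L_2)^2/\ell$, to leading order. For a slow state this term has a pole of size $\delta^2$ at $\zeta_*$, which no entire function can reproduce. This obstruction confines the support to a thin sublevel set of a polynomial of degree $O(n_t)$. The full proof is in Appendices B.2 and B.3. □

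**Corollary 1 (No bounded-geometry chart).** *Let $\nu$ have a bounded density. No neighbourhood of $\nu$ has a Hilbert chart that is bi-Lipschitz for $\mathcal W_2$ and in which $\mathrm{bary}_\theta^\varepsilon(\cdot,\nu)$ contracts by a factor $\lambda<1$.*

Indeed, a slow orbit eventually stays in the neighbourhood, and such a chart would give $\mathcal W_1\le\mathcal W_2=O(\lambda^t)$ along it. Conditions (B1) and (B2) of [Sep26, Assumption 2], with $\lambda<1$, provide exactly such a chart. They therefore fail for the Sinkhorn update with the metric $\mathcal W_2$, however small $\varepsilon$ is.

**Remark 1 (Some states must be excluded).** The Sinkhorn divergence is the squared distance between the means plus the divergence between the centred measures [Lav+24, Section 5.3]. If $\mu_0\in\mathcal P$ is the translate of $\nu$ by a vector $y$, then $\mu_t$ is its translate by $(1-\theta)^ty$. Theorem 3 thus cannot hold for every $\mu_0\neq\nu$.

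## 5 Exact asymptotics on an interval

In dimension one the upper and lower estimates meet at the level of constants.

**Theorem 4 (Atoms and exact error).** *Let $d=1$, let $\nu$ have a bounded density $f$, and let $\mu_0$ be slow.*

1. (Number of atoms) *For all large $t$ the support of $\mu_t$ is finite, and its cardinality satisfies*
$$N_t\sim\frac{t\log\frac1{1-\theta}}{\log t}.$$
2. (Location and error) *Suppose also that $f$ is continuous and positive on $[-1,1]$. Then the uniform measure on the atoms converges weakly to $dx/(\pi\sqrt{1-x^2})$. For every $1\le p<\infty$,*
$$\mathcal W_p(\mu_t,\nu)\sim\frac{\pi}{2\log\frac1{1-\theta}}\left(\frac1{p+1}\int(1-x^2)^{p/2}\,\nu(dx)\right)^{1/p}\frac{\log t}{t}.$$

*Proof idea.* The pole allows at most $(1+o(1))n_t$ atoms. Theorem 2 forces $\mu_t$ to integrate polynomials of degree up to $(2-o(1))n_t$ almost as $\nu$ does. So $\mu_t$ is asymptotically as economical as a Gauss quadrature rule, and this determines the spacing of its atoms. See Appendix B.4. □

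## 6 Discussion

**Merits.** The results place the Sinkhorn smoother within the "mix versus morph" picture of [Sep26]. In the norm $\|\cdot\|_\nu$ it asymptotically mixes, and its memory factor is exactly $1-\theta$. In Wasserstein distance it can be far slower than both mixing and morphing. On an interval it answers a slight contamination of a smooth density by replacing that density with a slowly refining grid of atoms. The leading constants in Theorem 4 involve neither $\varepsilon$ nor the size of the contamination.

**Limitations.** The theorems concern the exact minimizer over all measures on a cube, and they do not cover solvers with a fixed grid or tolerance. They are asymptotic in $t$ for fixed $\varepsilon$, and we do not estimate when the asymptotic regime begins. Compact support matters because it supplies the zero $\zeta_*$. For Gaussian data on $\mathbb R$ the filter stays Gaussian [JCG20].

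**What remains.** We have not classified the states that are not slow. In particular, we do not prove that translates of $\nu$ are the only states that converge geometrically. The exact constant for $d\ge2$ is also open.

## References

[Bar61] V. Bargmann. "On a Hilbert Space of Analytic Functions and an Associated Integral Transform, Part I". In: *Comm. Pure Appl. Math.* 14 (1961), pp. 187–214.

[BG73] Yu. A. Brudnyi and M. I. Ganzburg. "On an Extremal Problem for Polynomials in n Variables". In: *Math. USSR-Izv.* 7 (1973), pp. 345–356.

[Chi23] L. Chizat. *Doubly Regularized Entropic Wasserstein Barycenters*. 2023. arXiv:2303.11844.

[Dyt+20] A. Dytso, S. Yagli, H. V. Poor, and S. Shamai. "The Capacity Achieving Distribution for the Amplitude Constrained Additive Gaussian Channel: An Upper Bound on the Number of Mass Points". In: *IEEE Trans. Inform. Theory* 66 (2020), pp. 2006–2022.

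[Fey+19] J. Feydy et al. "Interpolating Between Optimal Transport and MMD Using Sinkhorn Divergences". In: *AISTATS*. 2019, pp. 2681–2690.

[FL89] J. Franklin and J. Lorenz. "On the Scaling of Multidimensional Matrices". In: *Linear Algebra Appl.* 114/115 (1989), pp. 717–735.

[GPC18] A. Genevay, G. Peyré, and M. Cuturi. "Learning Generative Models with Sinkhorn Divergences". In: *AISTATS*. 2018, pp. 1608–1617.

[HL25] M. Hardion and H. Lavenant. *Gradient Flows of Potential Energies in the Geometry of Sinkhorn Divergences*. Preprint, 2025.

[HL26] M. Hardion and T. Lacombe. *The Wasserstein Gradient Flow of the Sinkhorn Divergence between Gaussian Distributions*. 2026. arXiv:2602.10726.

[JCG20] H. Janati, M. Cuturi, and A. Gramfort. "Debiased Sinkhorn Barycenters". In: *ICML*. 2020. arXiv:2006.02575.

[KV17] W. Kong and G. Valiant. "Spectrum Estimation from Samples". In: *Ann. Statist.* 45 (2017), pp. 2218–2247.

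[Lav+24] H. Lavenant, J. Luckhardt, G. Mordant, B. Schmitzer, and L. Tamanini. *The Riemannian Geometry of Sinkhorn Divergences*. 2024. arXiv:2405.04987.

[LLS26] H. Lavenant, J. Luckhardt, and B. Schmitzer. *Approximation and Computation of the Geodesic Sinkhorn Distance*. 2026. arXiv:2610.02007.

[Mat+26] T. Matsubara, P. Jiang, M.-N. Tran, and W. Y. Chen. *Wasserstein Exponential Smoothing for Distributional Time Series Forecasting*. 2026. arXiv:2606.05560.

[PW20] Y. Polyanskiy and Y. Wu. *Self-Regularizing Property of Nonparametric Maximum Likelihood Estimator in Mixture Models*. 2020. arXiv:2008.08244.

[Sep26] A. Sepúlveda-Jiménez. *Geodesic and Adapted Exponential Smoothing: Wasserstein Smoothing for Multivariate Distributions and the Laws of Stochastic Processes*. Preprint, 2026.

[Smi71] J. G. Smith. "The Information Capacity of Amplitude- and Variance-Constrained Scalar Gaussian Channels". In: *Information and Control* 18 (1971), pp. 203–219.

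[Sze75] G. Szegő. *Orthogonal Polynomials*. 4th ed. American Mathematical Society, 1975.

[Tim63] A. F. Timan. *Theory of Approximation of Functions of a Real Variable*. Pergamon, 1963.

[Vaa85] J. D. Vaaler. "Some Extremal Functions in Fourier Analysis". In: *Bull. Amer. Math. Soc.* 12 (1985), pp. 183–216.

[Won93] R. Wongkew. "Volumes of Tubular Neighbourhoods of Real Algebraic Varieties". In: *Pacific J. Math.* 159 (1993), pp. 177–184.

## A Proofs for Sections 2 and 3

### A.1 Classical tools

Below, $Q$ is a polynomial of total degree at most $M$, where $M\ge1$, and $|E|$ is Lebesgue measure.

- **(T1) Growth.** $|Q(z)|\le(C_d(1+|z|))^M\|Q\|_\infty$ on $\mathbb C^d$. This follows by expanding $Q$ in products of Chebyshev polynomials.
- **(T2) Jackson's theorem** [Tim63]. For $g\in C^j(\mathcal X)$, some $Q$ satisfies $\|g-Q\|_\infty\le C_{d,j}M^{-j}\|g\|_{C^j}$. For $j=1$ the Lipschitz norm may be used.
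- **(T3) Remez inequality** [BG73]. For measurable $E\subset\mathcal X$ with $|E|>0$, $\ \|Q\|_\infty\le(4d|\mathcal X|/|E|)^M\sup_E|Q|$.
- **(T4) Tube volume** [Won93]. If $Q$ is real and nonzero and $Mr\le1$, the $r$-neighbourhood of $\{Q=0\}\cap\mathcal X$ has volume at most $C_dMr$.
- **(T5) Selberg polynomials** [Vaa85]. For $I=[-\phi_0,\phi_0]$ with $0<\phi_0<\pi$, there are even trigonometric polynomials $B^-\le\mathbf 1_I\le B^+$ of degree at most $M$ such that, for $\phi\in[0,\pi]$,
$$\int_0^\pi|B^\pm-\mathbf 1_I|=\frac{\pi}{M+1},\qquad|B^\pm(\phi)-\mathbf 1_I(\phi)|\le\frac{C}{(1+M|\phi-\phi_0|)^2}.$$

We also use the Fock space $\mathcal F$ of entire functions with finite norm
$$\|F\|_{\mathcal F}^2=(\tau/\pi)^d\int_{\mathbb C^d}|F(z)|^2e^{-\tau|z|^2}dz.$$
Its reproducing kernel is $e^{\tau z\cdot\bar w}$ [Bar61]. Consequently
$$\|\sigma\|=\|\hat\sigma\|_{\mathcal F}=\sup_{\|F\|_{\mathcal F}\le1}\Big|\int F\,d\sigma\Big|\le C|\sigma|(\mathcal X).$$
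The norm $\|F\|_{\mathcal F}$ controls $F$ and each of its derivatives on bounded subsets of $\mathbb C^d$.

Finally, if $M\sim\gamma\,n(\delta)$ as $\delta\to0$, with $\gamma>0$ fixed, then
$$M^M=\delta^{-\gamma+o(1)},\qquad C^M=\delta^{o(1)}.\tag{5}$$

### A.2 From the Hilbert norm to test functions

**Lemma 2.** *Let $\sigma$ be a signed measure on $\mathcal X$.*

1. *For $Q$ of degree at most $M$, $\ |\int Q\,d\sigma|\le(CM)^{M/2}\|Q\|_\infty\min(\|\sigma\|,\|\sigma\|_\nu)$.*
2. *If $|\sigma|(\mathcal X)\le B$ and $\|\sigma\|\le B\delta$, then $|\int g\,d\sigma|+\|g\sigma\|\le C_B\|g\|_{C^4}\,n(\delta)^{-4}$.*
3. *For $\alpha\in\mathcal P$, $\ \mathcal W_1(\alpha,\nu)\le C/n(\|\alpha-\nu\|_\nu)$.*

*Proof.* We have $|\ell(z)|\le Ce^{C|z|}$ and
$$\sup_z\,(1+|z|)^Me^{C|z|-\tau|z|^2/4}\le(C'M)^{M/2}.$$
By (T1), both $\|Q\|_{\mathcal F}$ and $\|Q\ell\|_{\mathcal F}$ are at most $(CM)^{M/2}\|Q\|_\infty$. Pairing them with $\sigma$ and $\sigma/\ell$ respectively proves part 1.

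Parts 2 and 3 need proof only for small $\delta$. Take $M=\lfloor n(\delta)\rfloor$. By (T2), part 1 and (5),
$$\Big|\int g\,d\sigma\Big|\le C_B\|g\|_{C^4}\big(M^{-4}+\delta^{1/2+o(1)}\big).$$
Apply this to $Fg$ with $\|F\|_{\mathcal F}\le1$ to bound $\|g\sigma\|$. For part 3, repeat the argument with $\delta=\|\alpha-\nu\|_\nu$ and $g$ a 1-Lipschitz function vanishing at the origin. □

### A.3 Proof of Lemma 1 (comparison)

*(1)* This is the usual contraction argument for Sinkhorn scaling, in the spirit of [FL89]. Put $\varphi=\log(\hat m_\alpha/\hat m_\beta)$, so that $\|\varphi\|_\infty\le C\delta$. By (3),
$$u=\varphi-\log K_\beta e^v,\qquad v=-\varphi-\log K_\alpha e^u.$$
Write $\log K_\beta e^v(x)=\int_0^1\!\int v\,d\pi_{s,x}\,ds$, where $\pi_{s,x}$ is the probability measure proportional to $e^{\tau x\cdot y+sv(y)}m_\beta(dy)$. Since $\pi_{s,x}\ge(1-\kappa)\pi_{s,0}$, we get $\operatorname{osc}\log K_\beta e^v\le\kappa\operatorname{osc}v$. The same holds for $u$, and so
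$$\operatorname{osc}u+\operatorname{osc}v\le4\|\varphi\|_\infty/(1-\kappa).$$
Normalize so that $\min v=0$. Then $\|v\|_\infty\le C\delta$ and $\|u\|_\infty\le\|\varphi\|_\infty+\|v\|_\infty$.

*(2)* With $F=\hat m_\alpha-\hat m_\beta$,
$$(\alpha-\beta)/\hat m_\beta=(m_\alpha-m_\beta)+(F/\hat m_\beta)\,m_\alpha.$$
The last term has total variation at most $C\delta$, which gives the upper bound. The integral of $F$ against the right side is at least $\delta^2$, and $\|F\|_{\mathcal F}=\delta$. This gives the lower bound.

*(3)* Inserting the two self-transport potentials in the dual problem for $\mathrm{OT}_\varepsilon(\alpha,\beta)$ gives
$$S_\varepsilon(\alpha,\beta)\ge\varepsilon\Big(1-\int\hat m_\alpha\,dm_\beta\Big)=\frac\varepsilon2\delta^2.$$
Conversely, convexity gives $S_\varepsilon(\alpha,\beta)\le\varepsilon\int u\,d(\alpha-\beta)$. By part 1,
$$u=1-e^{-u}+O(\delta^2)=(\hat m_\alpha-\hat b)/\hat m_\alpha+O(\delta^2),\qquad\|m_\alpha-b\|\le C\delta.$$
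The integral is therefore at most $C\delta\|\alpha-\beta\|_\alpha+C\delta^2\le C\delta^2$. □

### A.4 Proof of Theorem 1 (asymptotic mixture)

The set $\mathcal P$ has bounded diameter in $\|\cdot\|_\nu$, so we may assume $\delta\le C$. Put $w_1=1-\theta$ and $w_2=\theta$. Let $\rho$ be the barycenter and $m=m_\rho$.

*Step 1: optimality.* Comparison with the competitor $\alpha_2$ gives $w_2S_\varepsilon(\rho,\alpha_2)\le w_1S_\varepsilon(\alpha_2,\alpha_1)$. By Lemma 1, $\|m-m_\nu\|\le C\delta$.

Let $a_i,b_i,u_i,v_i$ be the objects (2)–(3) for the pair $(\rho,\alpha_i)$, normalized as in Lemma 1. The first variation of the objective is $\varepsilon h$, where $h=w_1u_1+w_2u_2$. So $h$ attains its minimum over $\mathcal X$ at every point of $\operatorname{supp}\rho$. That minimum is $O(\delta)$. After rescaling $(a_1,b_1)$ by a factor $e^{O(\delta)}$, we have
$$h\ge0\ \text{ on }\mathcal X,\qquad h=0\ \text{ on }\operatorname{supp}\rho.\tag{6}$$
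The five positive measures $m,a_1,a_2,b_1,b_2$ have masses bounded above and below, and lie within $C\delta$ of $m_\nu$ in $\|\cdot\|$. Since $u_i=\log(\hat m/\hat b_i)$, it follows that $\|u_i\|_{C^4}\le C\delta$.

*Step 2: the averaged scalings.* Let $\bar a=\sum w_ia_i$ and $\bar b=\sum w_ib_i$. By (6),
$$\bar a=\Big(\sum w_ie^{u_i}\Big)m=(1+O(\delta^2))\,m,$$
so $\|m-\bar a\|\le C\delta^2$. Next, $\hat b_i=\hat me^{-u_i}$ gives
$$\hat m-\hat{\bar b}=\hat mh-r,\qquad r=\hat m\sum w_i(e^{-u_i}-1+u_i),\qquad\|r\|_{C^4}\le C\delta^2.$$
Integrate against $m-\bar b$. By (6), $\int\hat mh\,d(m-\bar b)\le0$. Lemma 2(2) then yields
$$\|m-\bar b\|^2\le\Big|\int r\,d(m-\bar b)\Big|\le C\delta^2n(\delta)^{-4}.$$

*Step 3: return to the measures.* Let $\xi,\xi'$ be any two of the five measures, possibly equal. In the norm $\|\cdot\|$,
$$\frac{\hat\xi\,\xi'}{\ell}=\xi'+\frac{\hat\xi-\ell}{\ell}\,m_\nu+O\big(\delta\,n(\delta)^{-4}\big).\tag{7}$$
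Indeed, the remainder is $\ell^{-1}(\hat\xi-\ell)(\xi'-m_\nu)$, to which Lemma 2(2) applies. Use (7) for $\rho=\hat mm$ and $\alpha_i=\hat a_ib_i$ to obtain
$$\frac{\rho-\sum w_i\alpha_i}{\ell}=(m-\bar b)+\frac{\hat m-\hat{\bar a}}{\ell}\,m_\nu+O\big(\delta\,n(\delta)^{-4}\big).$$
By Step 2, the right side has norm at most $C\delta\,n(\delta)^{-2}$. □

### A.5 Proof of Theorem 2 (step response)

*Step 1: some geometric rate.* Write $\mu=\mu_{t-1}$ and $\rho_s=(1-s)\mu+s\nu$. Lemma 1 gives
$$S_\varepsilon(\rho_s,\mu)\le Cs^2\|\nu-\mu\|_\mu^2\le C's^2S_\varepsilon(\mu,\nu).$$
Convexity gives $S_\varepsilon(\rho_s,\nu)\le(1-s)S_\varepsilon(\mu,\nu)$. Using $\rho_s$ as a competitor,
$$\theta S_\varepsilon(\mu_t,\nu)\le\big(C's^2+\theta(1-s)\big)S_\varepsilon(\mu,\nu).$$
Fix $s$ small. Then $\Delta_t=\|\mu_t-\nu\|_\nu$ satisfies $\Delta_t\le Cc_0^t\Delta_0$ for some $c_0<1$.

*Step 2: the exact rate.* By Theorem 1,
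$$\|\sigma_{t+1}-\sigma_t\|_\nu\le\eta_t\|\sigma_t\|_\nu,\qquad\eta_t=C\,n(Cc_0^t\Delta_0)^{-2}.$$
Here $\eta_t=O((\log t/t)^2)$, uniformly in $\mu_0$. Thus $\|\sigma_t\|_\nu\le\Delta_0\prod_j(1+\eta_j)\le C\Delta_0$, and $\sigma_t$ is uniformly Cauchy. This proves part 1.

We also have $\|\sigma_\infty-\sigma_0\|_\nu\le C\Delta_0\sum_t\eta_t$. The sum tends to zero with $\Delta_0$, by dominated convergence. This is the expansion in part 2.

*Step 3: the limit is nonzero.* Suppose $\mu_t=\nu$. The first variation of $S_\varepsilon(\cdot,\nu)$ is constant at $\nu$. Optimality and convexity then make $\nu$ a minimizer of $S_\varepsilon(\cdot,\mu_{t-1})$, so $\mu_{t-1}=\nu$. Hence $\mu_0\ne\nu$ implies $\sigma_t\ne0$ for every $t$. For large $t$,
$$\|\sigma_\infty\|_\nu\ge\|\sigma_t\|_\nu\prod_{j\ge t}(1-\eta_j)>0.$$

Part 3 follows from $\Delta_t\le C(1-\theta)^t$ and Lemma 2(3). □

## B Proofs for Sections 4 and 5

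Constants may now also depend on $\nu$, $\mu_0$ and $p$. Those written $c_d$ or $C_d$ depend only on $d$.

### B.1 Proof of Proposition 1 (slow states)

The functions
$$\ell\psi=e^{\tau\zeta_*y_1}+\widehat{(K_\nu\psi)m_\nu},\qquad\ell K_\nu\psi=\widehat{\psi m_\nu}$$
belong to $\mathcal F$. In particular $|\int\psi\,d\sigma|\le C\|\sigma\|_\nu$. By (4) and Theorem 2, $A(\mu_0)=\lim\int\psi\,d\sigma_t$ exists and is a uniform limit of continuous functions of $\mu_0$. The slow set is therefore open. Theorem 2(2) gives
$$A(\mu_0)=\int\psi\,d\mu_0+o(\|\mu_0-\nu\|_\nu).\tag{8}$$

*(1)* By (8), $A((1-\eta)\nu+\eta\alpha)=\eta\int\psi\,d\alpha+o(\eta)$.

*(2)* The empirical measure $\mu_0$ satisfies $\mathbb E\|\mu_0-\nu\|_\nu^2\le C/j$. By (8) and the central limit theorem, $\sqrt j\,A(\mu_0)$ converges in law to a centred Gaussian vector in $\mathbb C\cong\mathbb R^2$. Its second moment is $\int|\psi|^2d\nu>0$, so it has no atom at zero.

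*(3)* Theorem 2 gives $\|\mu_{s-1}-\nu\|_\nu\le C\eta^2$ for every initial state. Theorem 1 then gives $\mu_s-\nu=\theta\eta(\delta_x-\nu)+o(\eta)$, uniformly in the initial state and in $s$. By (8), $A(\mu_s)=\theta\eta\psi(x)+o(\eta)$. □

### B.2 The pole

Put $\delta=(1-\theta)^t$. Use the notation of Appendix A.4 with $\alpha_1=\mu_{t-1}$, $\alpha_2=\nu$ and $\rho=\mu_t$. Its estimates apply because $\|\mu_{t-1}-\nu\|_\nu\le C\delta$. Let $L_0=\hat m$ and $L_i=\hat b_i$, so that
$$h=\log L_0-w_1\log L_1-w_2\log L_2.$$
Define
$$\Phi_t=L_0L_1L_2\,\partial_1h=L_1L_2\,\partial_1L_0-w_1L_0L_2\,\partial_1L_1-w_2L_0L_1\,\partial_1L_2.$$
This function is entire and real on $\mathbb R^d$, and $|\Phi_t(z)|\le Ce^{C|z|}$ uniformly in $t$. By (6), it vanishes at every point of $\operatorname{supp}\mu_t$ in the interior of $\mathcal X$.

**Lemma 3.** *If $\mu_0$ is slow, there are $R\ge\sqrt d$ and $c>0$ such that $\max_{|z|\le R}|\Phi_t(z)|\ge c\delta^2$ for all large $t$.*

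*Proof. Step 1: the transforms differ at the zero.* Put $a=a_1-a_2$ and $b=b_1-b_2$. Apply (7) to $\alpha_i=\hat a_ib_i$ and to $\rho=\hat b_ia_i$, and subtract the case $i=2$ from the case $i=1$. In the norm $\|\cdot\|$,
$$\frac{\mu_{t-1}-\nu}{\ell}=b+\frac{\hat a}{\ell}m_\nu+o(\delta),\qquad0=a+\frac{\hat b}{\ell}m_\nu+o(\delta).$$
Integrate $\ell\psi\in\mathcal F$ against the first relation and $\ell K_\nu\psi\in\mathcal F$ against the second. By Fubini's theorem,
$$\int\psi\,d\mu_{t-1}=\int\ell\psi\,db+\int\ell K_\nu\psi\,da+o(\delta),$$
$$0=\int\ell K_\nu\psi\,da+\int\ell K_\nu^2\psi\,db+o(\delta).$$
Subtracting and using (4),
$$\int\psi\,d\mu_{t-1}=\int\ell k\,db+o(\delta)=(L_1-L_2)(\zeta_*\mathbf e)+o(\delta).$$
Since $\mu_0$ is slow, for large $t$ we obtain
$$|(L_1-L_2)(\zeta_*\mathbf e)|\ge c\delta.\tag{9}$$

*Step 2: a residue.* Restrict all functions to the complex line $\mathbb C\mathbf e$. Let $j$ be the multiplicity of $\zeta_*$ as a zero of $\ell$. Fix a circle $\Gamma$ about $\zeta_*$ whose closed disc contains no other zero, and put $\omega=\max_\Gamma|\Phi_t|$.

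Near $\Gamma$ the function $\ell$ is bounded away from zero and $L_i=\ell+O(\delta)$. With the principal branch of the power,
$$H=\frac{L_0}{L_2\,(L_1/L_2)^{w_1}}$$
is therefore holomorphic near $\Gamma$ and equals $1+O(\delta)$. It satisfies $H'=H\Phi_t/(L_0L_1L_2)$. So $H=H_0+O(\omega)$ on $\Gamma$, for a constant $H_0=1+O(\delta)$. The binomial expansion gives, on $\Gamma$,
$$\frac{L_0}{H_0}=w_1L_1+w_2L_2-\frac{w_1w_2}{2}\,\frac{(L_1-L_2)^2}{\ell}+O(\delta^3+\omega).$$
Multiply by $(\zeta-\zeta_*)^{j-1}$ and integrate over $\Gamma$. The three entire terms integrate to zero. The quadratic term has a simple pole at $\zeta_*$, and its residue is a fixed nonzero multiple of $(L_1-L_2)^2(\zeta_*\mathbf e)$. Hence
$$|(L_1-L_2)(\zeta_*\mathbf e)|^2\le C(\delta^3+\omega).$$
By (9), $\omega\ge c\delta^2$ for large $t$. □

### B.3 Proof of Theorem 3 (lower bound)

Let $M=\lceil8n_t\rceil$, and let $Q$ be the Taylor polynomial of $\Phi_t$ at the origin of total degree $M$. For $|z|\le R$, apply Cauchy's estimates to $s\mapsto\Phi_t(sz)$ on the circle $|s|=M$. Together with (5), they give
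$$|\Phi_t(z)-Q(z)|\le(C/M)^M=\delta^{8+o(1)}.$$
For large $t$ it follows that
$$\operatorname{supp}\mu_t\subset E\cup\partial\mathcal X,\qquad E=\{x\in\mathcal X:|Q(x)|\le\delta^7\}.$$

By Lemma 3, (T1) and (5), $\|Q\|_\infty\ge\delta^3$ for large $t$. Then (T3) gives $|E|\le C_d\,\delta^{4/M}$. This tends to zero because $\log(1/\delta)/M\to\infty$.

Suppose a point of $\mathcal X\setminus E$ is within distance $r$ of $E$. The segment joining it to $E$ contains a zero of $Q^2-\delta^{14}$, which is a nonzero polynomial of degree at most $2M$. By (T4), if $2Mr\le1$,
$$\big|\{x\in\mathcal X:\operatorname{dist}(x,\operatorname{supp}\mu_t)\le r\}\big|\le o(1)+C_dMr.$$
This bound includes the neighbourhood of $\partial\mathcal X$.

Take $r=c_d'/(M\|f\|_\infty)$ with $c'_d$ small. The condition $2Mr\le1$ holds because $\|f\|_\infty\ge2^{-d}$. For large $t$, the displayed set has $\nu$-measure at most $1/2$. Every coupling of $\nu$ and $\mu_t$ must then move mass at least $1/2$ a distance at least $r$. Thus $\mathcal W_1(\mu_t,\nu)\ge r/2$, as claimed. The upper bound is Theorem 2(3). □

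### B.4 Proof of Theorem 4 (exact asymptotics)

Write $n=n_t$ and $\delta=(1-\theta)^t$.

*Step 1: at most $(1+o(1))n$ atoms.* By Lemma 3, the real-analytic function $h$ is not constant. By (6), the support of $\mu_t$ is a finite set $\{x_1,\dots,x_N\}$.

The derivative $h'$ vanishes at the interior atoms and, by Rolle's theorem, strictly between consecutive atoms. So $\Phi_t$ has at least $2N-3$ distinct zeros in $[-1,1]$. We may assume $N\ge R+2$. Divide $\Phi_t$ by the monic polynomial with $2N-3$ of these zeros, and apply the maximum principle on $|z|=N$. This gives
$$c\delta^2\le\max_{|z|\le R}|\Phi_t|\le Ce^{CN}\Big(\frac{R+1}{N-1}\Big)^{2N-3}.$$
Hence $N\log N-CN\le\log(1/\delta)$, and $N\le(1+o(1))n$.

*Step 2: at least $(1-o(1))n$ atoms.* Let $Q=\prod_j(x-x_j)^2$, so that $\int Q\,d\mu_t=0$. By (T3), the set where $Q\le c^{2N}\|Q\|_\infty$ has length at most $8c$. Choosing $c=1/(16\|f\|_\infty)$ and applying Lemma 2(1),
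$$\tfrac12c^{2N}\|Q\|_\infty\le\int Q\,d(\nu-\mu_t)\le(CN)^N\,\delta\,\|Q\|_\infty.$$
Thus $N\log N+CN\ge\log(1/\delta)$. This proves part 1.

*Step 3: a sharp discrepancy bound.* Now let $f$ be continuous and positive. Put
$$D(x)=(\mu_t-\nu)([-1,x]),\qquad g(x)=\pi\sqrt{1-x^2}.$$
Fix $\gamma\in(0,1)$ and let $M=\lfloor2\gamma n\rfloor$. For $x=\cos\phi_0\in(-1,1)$, define polynomials of degree at most $M$ by $Q^\pm(\cos\phi)=B^\pm(\phi)$, with $B^\pm$ from (T5). They are uniformly bounded and satisfy $Q^-\le\mathbf 1_{[x,1]}\le Q^+$.

The weight $f(\cos\phi)\sin\phi$ is uniformly continuous on $[0,\pi]$. So (T5) gives, uniformly in $x$,
$$\int|Q^\pm-\mathbf 1_{[x,1]}|\,d\nu=\frac{f(x)g(x)+o(1)}{M+1}.$$
By Lemma 2(1) and (5), $|\int Q^\pm d(\mu_t-\nu)|\le\delta^{1-\gamma+o(1)}=o(1/n)$. These two estimates bound $|D(x)|$ away from the atoms, and hence everywhere by right-continuity and $D(1)=0$. Since $\gamma<1$ is arbitrary,
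$$n|D(x)|\le\tfrac12f(x)g(x)+o(1)\quad\text{uniformly on }[-1,1].\tag{10}$$

*Step 4: the arcsine law.* Call the components of $(-1,1)\setminus\operatorname{supp}\mu_t$ *gaps*, and set $g_t=n|J|$ on each gap $J$. Across $J$ the function $D$ decreases by $\nu(J)$. Since $f$ is bounded below, (10) gives $|J|\le C/n$. Uniform continuity and (10) then give $g_t\le g+o(1)$ uniformly.

By dominated convergence, $\int(1/g-1/g_t)_+\,dx\to0$. On the other hand, part 1 gives
$$\int\frac{dx}{g_t}\le\frac{N+1}{n}\longrightarrow1=\int\frac{dx}{g}.$$
Therefore $1/g_t\to1/g$ in $L^1$. The measure $dx/g_t$ puts mass $1/n$ on each gap, and the gaps shrink uniformly. This proves the arcsine law.

*Step 5: the transport cost.* Fix $0<\eta<1/4$. Call a gap *good* if it contains a point $x$ with $g(x)\ge\eta$ and $g_t(x)\ge(1-\eta)g(x)$. By Step 4, the number of other gaps is at most
$$n\int_{\{g<\eta\}\cup\{g_t<(1-\eta)g\}}\frac{dx}{g_t}\le(C\eta+o(1))\,n.$$

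Across a good gap, $nD$ falls by at least $(1-\eta)f(x)g(x)-o(1)$ while obeying (10). Its slope there is $-nf(x)(1+o(1))$. So $D$ has a zero within $(\eta+o(1))|J|$ of the midpoint of $J$.

Let $T$ be the monotone transport map from $\nu$ to $\mu_t$, which is optimal for every $\mathcal W_p$. If two adjacent gaps are good, $T$ sends the interval between their zeros of $D$ to their common endpoint. A good gap with two good neighbours therefore contributes
$$\int_J|T(x)-x|^p\,d\nu=\big(1+O(\eta)+o(1)\big)\,\frac{(|J|/2)^p}{p+1}\,\nu(J).$$
The remaining gaps have total length $O(\eta)+o(1)$. On them we use $|T(x)-x|\le\|D\|_\infty/\min f\le C/n$. Summing over all gaps,
$$n^p\,\mathcal W_p^p(\mu_t,\nu)=\int\frac{(g_t/2)^p}{p+1}\,d\nu+O(\eta)+o(1).$$
The functions $g_t$ are uniformly bounded and converge to $g$ in measure. Letting $t\to\infty$ and then $\eta\to0$ gives
$$n^p\,\mathcal W_p^p(\mu_t,\nu)\longrightarrow\frac{(\pi/2)^p}{p+1}\int(1-x^2)^{p/2}\,d\nu,$$
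which is part 2. □
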